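\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bs{\mathbf{s}}
\def\bg{\mathbf{g}}
\def\bh{\mathbf{h}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\ba{\mathbf{a}}
\def\bF{\mathbf{F}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\bmu{\boldsymbol{\mu}}
\def\btau{\boldsymbol{\tau}}
\def\bom{\boldsymbol{\omega}}
\def\bzero{\mathbf{0}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title[A sharp growth factor]{The sharp growth factor for a fixed point method in analytic convex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pedregal's method for constrained programs alternates an unconstrained minimization with a multiplicative update of weights. We study the variant in which the cost and the weights are multiplied by a fixed factor $\rho>1$ after each step. Consider a convex program with real analytic data and a nonempty compact solution set, and assume that the data are polynomial, or the cost is coercive, or Slater's condition holds. If $\rho\le e$, the iterates converge linearly, from every start, to the analytic center of the solution set, and the cost error after $j$ steps is $O(\rho^{-j})$. In the first two cases no Lagrange multiplier needs to exist. For quadratic data, $O(\log\log j)$ Newton iterations in step $j$ suffice to keep this cost error. The bound $e$ is sharp: for every $\rho>e$ there are a strictly feasible linear program and a start for which the method cycles through infeasible points with a wrong cost.
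\end{abstract}

\maketitle

{\bf Key Words.} Exponential multiplier methods, linear convergence, degenerate constraints, analytic center.

\vspace{10pt} {\bf AMS(MOS) subject classifications.} 65K05, 90C25.

\section{Introduction}
This paper deals with the convex program
\begin{equation}\label{prob}
\hbox{Minimize in }\bx\in\R^N:\quad f(\bx)\quad\hbox{subject to}\quad \bg(\bx)\le\bzero,
\end{equation}
where $\bg=(g_1,\dots,g_m)$. Pedregal \cite{P} proposed to attach a positive weight $y^{(k)}$ to each constraint, minimize the master function $f+\sum_k e^{y^{(k)}g_k}$ over the whole space, multiply each weight by the value of its exponential at the minimizer, and repeat. His convergence theorem is stated for well-balanced programs, those in which the minimizer is feasible as soon as all weights are large. This leaves out equality constraints, and no rate is given.

The weights can in fact be slow to settle. If $g_k\equiv-1$, the update is $y\mapsto ye^{-y}$, whose iterates decay like $1/j$. A natural remedy is to multiply the cost and all the weights by a factor $\rho>1$ after each step. This gives the following procedure.
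\begin{enumerate}
\item Initialization. Choose any $\by_0\in\R^m$ with positive components.
\item Iterative step, for $j=0,1,\dots$
\begin{enumerate}
\item Find the minimizer $\bx_j$ over $\R^N$ of
$$
L_j(\bx)=\rho^jf(\bx)+\sum_{k=1}^m e^{y_j^{(k)}g_k(\bx)}.
$$
\item Put $y_{j+1}^{(k)}=\rho\,y_j^{(k)}e^{y_j^{(k)}g_k(\bx_j)}$ for $k=1,\dots,m$.
\end{enumerate}
\end{enumerate}
The estimate of the multiplier is now $\rho^{-j}\by_j$, and $\rho=1$ would be the method of \cite{P}. We determine how large $\rho$ may be taken, and what is gained by it, for the following class of programs.

\begin{definition}\label{adm}
Program \eqref{prob} is admissible if $f,g_1,\dots,g_m$ are convex and real analytic on $\R^N$, the solution set $S$ is nonempty and compact, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $f,g_1,\dots,g_m$ are polynomials;
\item[(b)] $f$ is coercive;
\item[(c)] $\bg(\bx)<\bzero$ for some $\bx$ (Slater's condition).
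\end{enumerate}
\end{definition}

Cases (a) and (b) involve no constraint qualification. They allow affine equalities written as pairs of inequalities, and programs without any Lagrange multiplier. Let $p$ be the optimal value, and $J^*$ the set of indices $k$ such that $g_k$ is not identically zero on $S$. The \emph{analytic center} $\overline\bx$ is the maximizer of $\prod_{k\in J^*}(-g_k)$ over $S$. Both $\overline\bx$ and the iterates $\bx_j$ exist and are unique (Section \ref{prelim}).

\begin{theorem}\label{main}
Let \eqref{prob} be admissible, and $1<\rho\le e$. For every $\by_0>\bzero$ there are $C>0$ and $\gamma\in(0,1)$ such that, for all $j$ and $k$,
$$
|\bx_j-\overline\bx|\le C\gamma^j,\qquad |f(\bx_j)-p|\le C\rho^{-j},\qquad |y_j^{(k)}g_k(\bx_j)|\le C.
$$
\end{theorem}

The ratio $1/\rho$ in the cost error does not depend on how degenerate the program is. This is not an automatic effect of a growing parameter. For the minimization of $x$ subject to $x^{2n}\le0$, the quadratic penalty with weight $\rho^j$ has an error of order $\rho^{-j/(4n-1)}$. Moreover, at least for quadratic data, the inner problems do not become harder as $j$ grows.

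\begin{theorem}\label{newton}
Let $f,g_1,\dots,g_m$ be convex polynomials of degree at most two, with $S$ nonempty and compact. Let $1<\rho\le e$, and let $\eta_j\in(0,1/2]$ tend to zero. In the iterative step, apply Newton's method with backtracking to $L_j$, starting from $\hat\bx_{j-1}$, with $\hat\bx_{-1}$ arbitrary. Stop at the first point $\hat\bx_j$ where
\begin{equation}\label{stop}
\left(\nabla L_j\cdot(\nabla^2L_j)^{-1}\nabla L_j\right)^{1/2}\le\frac{\eta_j}{20}\min\left\{1,\ \min_k e^{y_j^{(k)}g_k/2}\right\},
\end{equation}
and use $\hat\bx_j$ to update the weights. Then $\hat\bx_j\to\overline\bx$, and there are $C>0$ and $\gamma\in(0,1)$ such that
$$
\dist(\hat\bx_j,S)\le C\gamma^j,\qquad |f(\hat\bx_j)-p|\le C\rho^{-j},
$$
and step $j$ takes at most $C+\log_2\log_2(1/\eta_j)$ Newton iterations.
\end{theorem}

The tolerances may decrease arbitrarily slowly; $\eta_j=1/(j+2)$ gives $O(\log\log j)$ iterations. Our last result shows that $e$ cannot be replaced by a larger number.

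\begin{theorem}\label{sharp}
For every $\rho>e$ there are a linear program \eqref{prob}, with a bounded feasible set and satisfying Slater's condition, and a vector $\by_0>\bzero$, such that the sequence $\bx_j$ is periodic and $f(\bx_j)=0<p$ for all $j$. In particular, no iterate and no average of iterates is feasible.
\end{theorem}

The constants in the first two theorems depend on the program, the parameters and the start, and we claim no polynomial complexity bound. Theorem \ref{sharp} concerns one particular start. The case $\rho=1$ is not treated here.

For the classical exponential method of multipliers, Tseng and Bertsekas \cite{TB} proved convergence of the multipliers and optimality of the cluster points of primal averages, under hypotheses that provide a multiplier. They obtained rates for linear programs. See \cite{La} for recent ergodic results on Bregman variants, and \cite{ACT} for the quadratic augmented Lagrangian without constraint qualifications. For the related proximal method with a logarithmic barrier, steps growing like $\rho^j$ give an error $O(j\rho^{-j})$ in value when the optimum is attained \cite[Corollary 2]{DMT}. Applied to a dual problem, that result needs a multiplier and concerns dual values. The use of analyticity to identify a limit as the analytic center is known for barrier trajectories \cite{MW}.

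Two of our ideas have precedents in the theory of affine scaling, whose direction for the dual problem agrees with Pedregal's update to first order. The use of a potential restricted to the small variables comes from the work of Tsuchiya and Muramatsu \cite{TM}. Failure of long steps through a rescaled periodic orbit was discovered by Mascarenhas \cite{M}; see also \cite{TT}. We use none of the results of these papers, or of \cite{P}.

\section{A perspective on the growth factor}
Throughout, $r=\log\rho>0$. Functions, products, quotients and inequalities act on vectors componentwise, and a dot denotes the inner product. We write $\sum_J\bv$ for $\sum_{k\in J}v^{(k)}$, and $\sum\bv$ for the sum of all components. The vector of exponents is
$$
\bs_j=\by_j\,\bg(\bx_j).
$$

If $g_k\equiv-1$, the update is $y\mapsto ye^{r-y}$, and its fixed point $y=r$ is attracting for $r<2$. One might therefore expect the critical factor to be $e^2$. To see where $e$ comes from, take $f=0$. Then $\bx_j$ is a critical point, hence a minimizer, of the convex function $\by_{j+1}\cdot\bg$. Comparing $\bx_j$ with $\bx_{j+1}$ gives $\sum\bs_{j+1}\ge\sum\bs_je^{r+\bs_j}$. So the quantity $\sum(r\log\by_j+\bs_j)$ increases in one step by at least $\sum E(\bs_j)$, where
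$$
E(s)=r^2-(1-r)s+se^{r+s}.
$$
For $r>1$, the function $E$ is unbounded below. For the other values of $r$ we have the following.

\begin{lemma}\label{E}
Let $0<r\le1$. Then $E\ge0$, and $E(s)\ge r^2$ for $s\ge0$. On every bounded interval, $E(s)\ge c(s+r)^2$ for some $c>0$.
\end{lemma}
\begin{proof}
The derivative $E'(s)=(1+s)e^{r+s}-(1-r)$ is negative for $s<-1$, strictly increasing on $[-1,\infty)$, and zero at $-r$. Moreover $E(-r)=0$, $E''(-r)=2-r>0$, and $E(0)=r^2$.
\end{proof}

With a general cost, this computation is valid only approximately, and only for a group of weights much smaller than all the others. We will have to find such a group. To cover Theorem \ref{newton} at the same time, we allow errors in the update.

\begin{definition}
A run is a sequence $(\by_j,\bx_j)$ in which $\by_j>\bzero$, the point $\bx_j$ minimizes $L_j$, and
$$
\by_{j+1}=\bz_{j+1}e^{\bom_j},\qquad \bz_{j+1}=\by_je^{r+\bs_j},
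$$
where $\max_k|\omega_j^{(k)}|\le\eta_j\le1/2$ and $\eta_j\to0$.
\end{definition}

In Sections \ref{prelim} and \ref{conv} we fix an admissible program and a run. The letters $C$ and $c$ denote positive constants, independent of $j$, which may change from line to line.

\section{Some preliminary bounds}\label{prelim}
We rely on four standard facts.
\begin{enumerate}
\item[(F1)] All sets $\{f\le C,\ \bg\le C\}$ are compact. Indeed, the convex function $\max\{f-p,g_1,\dots,g_m\}$ has the nonempty bounded sublevel set $S$, so all its sublevel sets are bounded \cite[Section 8]{R}.
\item[(F2)] A convex analytic function on $\R^N$ that is constant on a nontrivial segment is constant on every line parallel to it. Analyticity gives this for the line through the segment, and convexity for the parallel ones \cite[Section 8]{R}.
\item[(F3)] (\L ojasiewicz error bound, \cite{LP}.) Let $h_1,\dots,h_q$ be analytic on $\R^N$, let $Z=\{h_1\le0,\dots,h_q\le0\}$ be nonempty, and let $B$ be compact. There are $C$ and $\alpha\in(0,1]$ with $\dist(\cdot,Z)\le C\max\{0,h_1,\dots,h_q\}^\alpha$ on $B$.
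\item[(F4)] (\cite{DM}.) Polynomials, and restrictions to closed balls of functions analytic on $\R^N$, are definable in the structure $\R_{\rm an}$, as is everything obtained from them by first order formulas. A definable family of nonempty sets has a definable selection. A positive definable function of one variable $t$ is asymptotic to $ct^a$ as $t\to\infty$, for some $c>0$ and some real $a$.
\end{enumerate}

Suppose $L_j$ is bounded above on a ray. Then so is $f$. Since $f$ decreases at most linearly, each $g_k$ grows at most logarithmically on the ray, and by convexity it is bounded above there. This contradicts (F1). Hence $L_j$ is coercive, and its minimizer is unique by (F2).

Next, the maximizers of $\sum_{J^*}\log(-\bg)$ over $S$ form a nonempty convex set, on which $\bg$ is constant by strict concavity of the logarithm. By (F2) and the compactness of $S$, this set is a single point $\overline\bx$. In particular, $\overline\bx$ is the only point where $f=p$ and $\bg=\bg(\overline\bx)$.

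For $j\ge1$, put $\bmu_j=\rho^{-j}\bz_j$. The equation $\nabla L_j(\bx_j)=\bzero$ says that $\bx_j$ minimizes the Lagrangian $f+\bmu_{j+1}\cdot\bg$ over $\R^N$. Its minimum value is
\begin{equation}\label{dj}
d_{j+1}=f(\bx_j)+\rho^{-j}\sum\bs_je^{\bs_j}\le p.
\end{equation}
The two lemmas of this section hold for every $\rho>1$.

\begin{lemma}\label{bounded}
The exponents $\bs_j$ are bounded, and there is $\overline d\le p$ such that
$$
|d_j-\overline d|+|f(\bx_j)-\overline d|\le C\rho^{-j}.
$$
\end{lemma}
\begin{proof}
Comparing $\bx_j$ with a solution gives $f(\bx_j)\le p+m$. So in case (b) there is a closed ball $X$ containing all the $\bx_j$. In cases (a) and (c), take $X=\R^N$. Let $d(\bmu)=\inf_X(f+\bmu\cdot\bg)$, so that $d(\bmu_j)=d_j$. Testing this infimum with $\bx_j$ yields
\begin{equation}\label{prox}
d(\bmu)\le d_{j+1}+\rho^{-j}\sum\bs_j\left(\rho^j\bmu/\by_j-e^{\bs_j}\right).
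\end{equation}
The function $s(t-e^s)$ is bounded above for $s\in\R$ and $0\le t\le2K$. Since $\bz_j\le2\by_j$, we get
\begin{equation}\label{proxK}
d(\bmu)\le d_{j+1}+C_K\rho^{-j}\qquad\hbox{whenever }\bzero\le\bmu\le K\bmu_j.
\end{equation}
Taking $\bmu=\bmu_j$ shows that $d_j-C\rho^{-j}$ is nondecreasing for a suitable $C$. Thus $d_j$ converges to some $\overline d\le p$, and $\Delta_j=\rho^j(\overline d-d_j)$ is bounded below. We claim that it is also bounded above.

In case (c), evaluating the Lagrangian at a strictly feasible point shows that $\bmu_j$ is bounded. Suppose $\bmu_j\to\bmu$ along a subsequence. Then $d(\bmu)\ge\overline d$ by upper semicontinuity, and $\bmu\le2\bmu_j$ for the large indices of the subsequence. For those indices \eqref{proxK} gives $\Delta_{j+1}\le\rho C_2$. So no subsequence of $\Delta_j$ tends to infinity.

In cases (a) and (b), the function $\delta=\overline d-d$ is definable on the set where it is finite. We show that some $K\ge1$ has this property: for every $\bmu>\bzero$ with $0<\delta(\bmu)<1/K$, there is $\bmu'$ with
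$$
\bzero<\bmu'\le K\bmu,\qquad \delta(\bmu')\le\delta(\bmu)/(2\rho).
$$
Otherwise (F4) provides a definable curve $K\mapsto\bmu(K)$ of counterexamples. Its components, and $\delta(\bmu(K))$, are asymptotic to positive multiples of powers of $K$, and the last of these powers is negative. Fix $\vartheta$ so large that $\delta(\bmu(\vartheta K))/\delta(\bmu(K))$ has a limit smaller than $1/(2\rho)$. The quotient $\bmu(\vartheta K)/\bmu(K)$ stays bounded as $K\to\infty$. So for large $K$ the vector $\bmu'=\bmu(\vartheta K)$ shows that $\bmu(K)$ is not a counterexample, a contradiction.

For large $j$, apply \eqref{proxK} to the vector $\bmu'$ associated with $\bmu_j$ if $\Delta_j>0$, and to $\bmu_j$ itself otherwise. We obtain $\Delta_{j+1}\le\frac12\max\{\Delta_j,0\}+\rho C_K$, which proves the claim.

Finally, \eqref{prox} with $\bmu=\bmu_j$ gives
$$
\sum\bs_j\left(e^{\bs_j}-\bz_j/\by_j\right)\le\Delta_j-\Delta_{j+1}/\rho\le C.
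$$
Uniformly for $1/2\le t\le2$, the function $s(e^s-t)$ is bounded below and tends to $+\infty$ as $|s|\to\infty$. Hence $\bs_j$ is bounded, and \eqref{dj} gives the estimate for $f(\bx_j)$.
\end{proof}

It follows that $\log(\by_{j+1}/\by_j)$ is bounded. Also, since $d_j$ is the minimum of a Lagrangian,
\begin{equation}\label{basic}
\rho^j\left(f(\bx)-\overline d\right)+\bz_j\cdot\bg(\bx)\ge-C\qquad\hbox{for all }\bx\in\R^N,\ j\ge1.
\end{equation}

\begin{lemma}\label{lower}
The weights $y_j^{(k)}$ are bounded away from zero, and the sequence $\bx_j$ is bounded.
\end{lemma}
\begin{proof}
If the first assertion fails, there are indices $j_n\to\infty$ such that $\epsilon_n=\min_ky_{j_n}^{(k)}$ tends to zero and $\by_j\ge\epsilon_n$ for all $j\le j_n$. By a diagonal argument we may assume that, for every integer $i\le0$,
$$
\by_{j_n+i}/\epsilon_n\to\bu_i\in[1,\infty]^m,\qquad \bs_{j_n+i}\to\bv_i\in\R^m.
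$$
The set $I$ of indices of the finite components of $\bu_i$ is nonempty and independent of $i$. On it, $\bu_{i+1}=\bu_ie^{r+\bv_i}$ for $i<0$. Moreover $\epsilon_n\bg(\bx_{j_n+i})$ tends to $\bv_i/\bu_i$, a vector which vanishes outside $I$.

Fix $l\ge1$. Multiply the inequality $f(\bx_{j_n+i})+\bmu_l\cdot\bg(\bx_{j_n+i})\ge d_l$ by $\epsilon_n$, and let $n\to\infty$. As $f(\bx_j)$ is bounded, we find that $\bz_l\cdot(\bv_i/\bu_i)\ge0$. This holds for every $l\ge1$, so we may now take $l=j_n+i$, divide by $\epsilon_n$, and pass to the limit again. The result is $\sum_I\bv_i\ge0$. Consequently
$$
\sum\nolimits_I\log\bu_{i}\le\sum\nolimits_I\log\bu_{i+1}-r\qquad\hbox{for all }i<0,
$$
which is incompatible with $\bu_i\ge1$. This proves the first assertion. Then $\bg(\bx_j)=\bs_j/\by_j$ is bounded, and so is $\bx_j$, by (F1).
\end{proof}

\section{The convergence theorem}\label{conv}
In this section $0<r\le1$. For $J\subset\{1,\dots,m\}$, possibly empty, put
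$$
A_J=\{f\le\overline d,\ g_k\le0\hbox{ for all }k\notin J\},\qquad W_j^J=\sum\nolimits_J(r\log\by_j+\bs_j).
$$
Let $B$ be a closed ball containing $S$ and all the iterates. Choose $\alpha\in(0,1]$ so that (F3) holds on $B$ for every nonempty $A_J$, and set $M=2/\alpha\ge2$. We call an index $j$ \emph{$(J,R)$-separated} if
$$
y_j^{(k)}\le R\ \hbox{ for }k\in J,\qquad y_j^{(k)}\ge R^M\ \hbox{ for }k\notin J,\qquad \rho^j\ge R^M.
$$

\begin{lemma}\label{sep}
There are constants $R_0>1$ and $C$ with the following property. If $j$ is $(J,R)$-separated and $R\ge R_0$, then $A_J$ is a nonempty affine subspace, on which $f=\overline d$ and $g_k=0$ for $k\notin J$. Moreover,
\begin{gather}
\dist(\bx_j,A_J)+\dist(\bx_{j+1},A_J)\le CR^{-2},\label{near}\\
\sum\nolimits_J\bz_{j+1}\bg(\bx)\ge\sum\nolimits_J\bs_je^{r+\bs_j}-CR^{-1}-CR\dist(\bx,A_J)\qquad(\bx\in B),\label{compare}\\
W_{j+1}^J-W_j^J\ge\sum\nolimits_JE(\bs_j)-C(R^{-1}+\eta_j).\label{pot}
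\end{gather}
\end{lemma}
\begin{proof}
There are finitely many sets $J$. By taking $R_0$ large, we need only consider those for which separated indices exist with arbitrarily large $R$. At a separated index, Lemma \ref{bounded} shows that $f-\overline d$ and the $g_k$, $k\notin J$, are $O(R^{-M})$ at $\bx_j$ and at $\bx_{j+1}$. Letting $R\to\infty$ and taking a cluster point, we see that $A_J$ is nonempty. Then (F3) gives \eqref{near}.

Suppose that one of the inequalities defining $A_J$ is strict at some $\bx\in A_J$. At separated indices, the left side of \eqref{basic} is then at most $CR-cR^M$, which is impossible for large $R$. So $f$ and the $g_k$, $k\notin J$, have the stated constant values on the convex set $A_J$. By (F2), these functions are invariant, on all of $\R^N$, under translations by the space $V$ spanned by $A_J-A_J$. In particular $A_J$ is a translate of $V$.

Since $\bx_j$ minimizes $f+\bmu_{j+1}\cdot\bg$, this invariance shows that it minimizes $\sum_J\bz_{j+1}\bg$ over $\bx_j+V$. The minimum value is $\sum_J\bs_je^{r+\bs_j}$. On a fixed bounded set this function has a Lipschitz constant at most $CR$, and the distance from $\bx$ to $\bx_j+V$ is at most $\dist(\bx,A_J)+CR^{-2}$. This proves \eqref{compare}. For $\bx=\bx_{j+1}$, the left side of \eqref{compare} is $\sum_J\bs_{j+1}+O(\eta_j)$. Since $\log(\by_{j+1}/\by_j)=r+\bs_j+\bom_j$, inequality \eqref{pot} follows.
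\end{proof}

The next lemma is the main step. Among $m$ weights there is always a large gap on the logarithmic scale, and such a gap must have been present for many steps. During those steps the potential cannot have increased quickly all the time.

\begin{lemma}\label{ident}
We have $\overline d=p$. Every sufficiently large $j$ is $(J^*,R_j)$-separated for some $R_j\ge e^{cj}$.
\end{lemma}
\begin{proof}
Let $b\ge1$ be an upper bound for all the numbers $|s_j^{(k)}|$, $-\log y_j^{(k)}$ and $|\log(y_{j+1}^{(k)}/y_j^{(k)})|$. Put
$$
P=8m/r,\qquad D=1+2bP,\qquad Q=(M+1)D.
$$
Let $j$ be large. The $m+1$ intervals $(\ell,Q\ell]$, with $\ell=rjQ^{-1},\dots,rjQ^{-m-1}$, are disjoint. Choose one that contains no component of $\log\by_j$, and set
$$
J=\{k:\log y_j^{(k)}\le\ell\},\qquad R=e^{D\ell},\qquad n=\lceil P\ell\rceil\le2P\ell.
$$
As $i$ ranges over $[j-n,j]$, the numbers $ri$ and $\log y_i^{(k)}$ vary by at most $2bP\ell=(D-1)\ell$. Since also $rj\ge Q\ell$, all these indices $i$ are $(J,R)$-separated. Both $R$ and $j-n$ tend to infinity with $j$.

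By the definitions of $J$ and $b$, for large $j$,
$$
W_j^J-W_{j-n}^J\le m(r\ell+3b)\le2mr\ell\le nr^2/4.
$$
Thus \eqref{pot} provides an index $i\in[j-n,j)$ with $\sum_JE(\bs_i)\le r^2/2$. By Lemma \ref{E} and the continuity of $E$, we have $s_i^{(k)}\le-c$, and so $g_k(\bx_i)\le-c/R$, for every $k\in J$. Let $\bx'$ be the projection of $\bx_i$ onto $A_J$. By \eqref{near},
$$
g_k(\bx')\le-cR^{-1}+CR^{-2}<0\qquad(k\in J).
$$
So $\bx'$ is feasible, and $f(\bx')=\overline d\le p$. Therefore $\overline d=p$ and $\bx'\in S\subset A_J$. The constraints outside $J$ vanish on $S$, while those in $J$ are strict at $\bx'$. Hence $J=J^*$. Finally, $\log R\ge DrQ^{-m-1}j$.
\end{proof}

\begin{proposition}\label{weights}
For $k\notin J^*$, we have $y_j^{(k)}\ge e^{cj}$ for large $j$. For $k\in J^*$,
$$
s_j^{(k)}\to-r,\qquad y_j^{(k)}\to\overline y^{(k)}:=-r/g_k(\overline\bx).
$$
If all $\eta_j$ vanish, these limits are approached at a geometric rate.
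\end{proposition}
\begin{proof}
The first assertion is contained in Lemma \ref{ident}. In the rest of the proof $j$ is large, and all vectors of weights, exponents and constraints are restricted to $J^*$.

Inequality \eqref{basic} at $\overline\bx$ bounds $\by_j$ from above. With Lemma \ref{lower}, this shows that $\btau_j=\overline\by/\by_j$ is bounded, and bounded away from zero. Put
$$
U_j=\sum(r\log\btau_j-r-\bs_j),\qquad \mathcal E_j=\sum E(\bs_j),\qquad \epsilon_j=e^{-cj}+\eta_j,
$$
with $c$ as in Lemma \ref{ident}. Since $U_j+W_j^{J^*}$ is constant, \eqref{pot} reads
\begin{equation}\label{u1}
U_{j+1}\le U_j-\mathcal E_j+C\epsilon_j.
\end{equation}

The sets $S$ and $A_{J^*}$ coincide near $\overline\bx$. So $\overline\bx$ is a critical point of $\sum\log(-\bg)$ on $A_{J^*}$, and therefore it minimizes the convex function $\overline\by\cdot\bg$ there. By \eqref{near}, $\sum(\btau_j\bs_j+r)\ge-C\epsilon_j$. Adding this sum to $U_j$, we obtain
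\begin{align}
U_j&\le\sum\left[(\btau_j-1)(\bs_j+r)-r(\btau_j-1-\log\btau_j)\right]+C\epsilon_j\nonumber\\
&\le C\mathcal E_j-c|\btau_j-1|^2+C\epsilon_j.\label{u2}
\end{align}
Here we have used $t-1-\log t\ge c(t-1)^2$ for bounded $t>0$, Young's inequality, and Lemma \ref{E}.

On the other hand, the inequality $e^t\ge1+t$ gives
$$
\bz_{j+1}\bg(\overline\bx)=-re^{r+\bs_j}/\btau_j\le-r(1+r+\bs_j-\log\btau_j).
$$
Inserting this in \eqref{compare} with $\bx=\overline\bx$, we find
\begin{equation}\label{u3}
0\le\mathcal E_j\le U_j+C\epsilon_j.
\end{equation}

By \eqref{u1} and \eqref{u2}, $U_{j+1}\le qU_j+C\epsilon_j$ for some $q\in(0,1)$. Together with \eqref{u3}, this shows that $U_j$ and $\mathcal E_j$ tend to zero, and do so geometrically if all $\eta_j$ vanish. The same then holds for $\bs_j+r$, by Lemma \ref{E}, and for $\btau_j-1$, by \eqref{u2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
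The procedure generates a run with $\eta_j=0$. Lemmas \ref{bounded} and \ref{ident} give the bounds on the cost and on the exponents. By Proposition \ref{weights}, $\bg(\bx_j)=\bs_j/\by_j$ converges geometrically to $\bg(\overline\bx)$. The system $f=p$, $\bg=\bg(\overline\bx)$ has $\overline\bx$ as its only solution. Applying (F3) to it on $B$, we get $|\bx_j-\overline\bx|\le C\gamma^j$.
\end{proof}

\section{The case of quadratic data}
We use the classical estimate for Newton's method with backtracking, with fixed line search parameters and Armijo constant below $1/2$ \cite[Section 9.5]{BV}. Suppose that, on the initial sublevel set, the Hessian of a convex function is Lipschitz and lies between two positive multiples of the identity. Then the norm of the gradient falls below $\epsilon\le1/2$ within $C+\log_2\log_2(1/\epsilon)$ iterations. The constant depends only on those three bounds, the line search parameters, and a bound on the initial gap in value. The method, and the test \eqref{stop}, are invariant under affine changes of variables.

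\begin{proof}[Proof of Theorem \ref{newton}]
Fix $j$ and a base point $\bx$, and write
$$
y_j^{(k)}g_k(\bx+\bh)=s^{(k)}+\ell_k(\bh)+\tfrac12Q_k(\bh),\qquad Q_0(\bh)=\rho^j\,\bh\cdot\nabla^2f\,\bh,
$$
where the $\ell_k$ are linear and the $Q_k$ are nonnegative quadratic forms. The Hessian of $L_j$ at $\bx$ is the form
\begin{equation}\label{norm}
\|\bh\|^2=Q_0(\bh)+\sum_ke^{s^{(k)}}\left(\ell_k(\bh)^2+Q_k(\bh)\right).
\end{equation}
It is positive definite, because along a null direction $\bg$ would be constant and $f$ affine, contrary to (F1). Since $L_j$ is coercive, every inner loop terminates.

We first check that the weights belong to a run. Take $\bx=\hat\bx_j$, and let $w$ be the minimum on the right side of \eqref{stop}. If $\|\bh\|=\eta_jw/2$, then \eqref{norm} gives $|\ell_k|\le\eta_j/2$ and $Q_k\le\eta_j^2/4$ at $\bh$, for $k\ge1$. For $0\le t\le1$ we then have $\ell_k^2+Q_k\le3[(\ell_k+tQ_k)^2+Q_k]$, and so
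$$
\frac{d^2}{dt^2}L_j(\bx+t\bh)=Q_0+\sum_ke^{s^{(k)}+t\ell_k+t^2Q_k/2}\left[(\ell_k+tQ_k)^2+Q_k\right]\ge\frac{\|\bh\|^2}{3e}\ge\frac{\|\bh\|^2}9.
$$
By \eqref{stop}, the first derivative at $t=0$ is at least $-\|\bh\|^2/10$. It is therefore positive at $t=1$. Hence the exact minimizer satisfies $\|\bx_j-\hat\bx_j\|\le\eta_jw/2$. By \eqref{norm} and convexity,
\begin{equation}\label{inexact}
|y_j^{(k)}g_k(\hat\bx_j)-s_j^{(k)}|\le\eta_j,\qquad 0\le L_j(\hat\bx_j)-L_j(\bx_j)\le1.
\end{equation}
So $(\by_j,\bx_j)$ is a run, and the results of Sections \ref{prelim} and \ref{conv} apply.

The exponents at $\bx_j$ and at $\hat\bx_j$ are bounded. Thus \eqref{inexact} gives $|f(\hat\bx_j)-f(\bx_j)|\le C\rho^{-j}$, and the cost estimate follows. By Proposition \ref{weights} and \eqref{inexact}, $g_k(\hat\bx_j)$ tends to zero geometrically for $k\notin J^*$, and tends to $g_k(\overline\bx)<0$ for $k\in J^*$. By (F1) the sequence $\hat\bx_j$ is bounded, and so it converges to $\overline\bx$. By (F3), $\dist(\hat\bx_j,S)\le C\gamma^j$.

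It remains to count the Newton iterations. Now take $\bx=\bx_j$, and use linear coordinates in which \eqref{norm} is the square of the Euclidean norm. As $\nabla L_j(\bx_j)=\bzero$, the function $L_j(\bx_j+\bh)-L_j(\bx_j)$ equals
$$
\Phi(\bh)=\tfrac12Q_0(\bh)+\sum_ke^{s^{(k)}}\left(e^{\ell_k(\bh)+Q_k(\bh)/2}-1-\ell_k(\bh)\right).
$$
The data $(s^{(k)},\ell_k,Q_k)$ satisfying this normalization, with $Q_k\ge0$ and $|s^{(k)}|\le C$, form a compact set independent of $j$. For each such choice of data, the Hessian of $\Phi$ is positive definite everywhere, since a null vector would annihilate all the $Q_k$, and then all the $\ell_k$. So on every fixed ball these Hessians are uniformly bounded, uniformly positive definite, and uniformly Lipschitz. By convexity, $\Phi(\bh)\ge c\|\bh\|$ for $\|\bh\|\ge1$.

The initial gap $L_j(\hat\bx_{j-1})-L_j(\bx_j)$ is bounded. Indeed, both points have cost $p+O(\rho^{-j})$, and $\by_j\bg(\hat\bx_{j-1})$ is bounded because $\by_j/\by_{j-1}$ is. So the initial sublevel sets lie in a fixed ball. On that ball, \eqref{stop} holds as soon as $|\nabla\Phi|\le c\eta_j$. The classical estimate completes the proof.
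\end{proof}

\section{The case of a factor larger than $e$}
Let $r>1$. We first prescribe periodic weights, and then look for a linear program that produces them. Put $q=e^{r-1}$. Since $q>r>1$, we can fix an integer $T\ge2$ with
\begin{equation}\label{T}
(T-1)q>rT,\qquad q^{T-1}>rT.
\end{equation}
A \emph{profile} is a positive sequence $\xi=(\xi_l)$, indexed by the integers modulo $T$. Define
$$
\sigma_l(\xi)=\frac{r-\log(\xi_{l+1}/\xi_l)}{\xi_l},\qquad F_h(\xi)=\sum_l\sigma_l(\xi)\,\xi_{l+h}-rT.
$$
A constraint with weight $\xi_l$ and value $-\sigma_l$ is given the new weight $\xi_{l+1}$ by the procedure. Note that $F_0=0$, and that $\bF=(F_1,\dots,F_{T-1})$ vanishes on constant profiles.

\begin{lemma}\label{profiles}
Some profile satisfies $\sum_l\sigma_l(\xi)<0$. Every vector of $\R^{T-1}$ is a finite sum of values of $\bF$.
\end{lemma}
\begin{proof}
Let $\xi_0\to0$, with the other entries fixed. Then $\sigma_0\sim\xi_0^{-1}\log\xi_0\to-\infty$, while the other $\sigma_l$ are $O(|\log\xi_0|)$. This proves the first assertion. It also shows that $F_h/|\sigma_0|\to-\xi_h$ for $1\le h<T$.

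Suppose that $\ba\cdot\bF(\xi)\ge0$ for all profiles. We claim that $\ba=\bzero$. Since $\xi_1,\dots,\xi_{T-1}$ were arbitrary positive numbers, the preceding limit gives $\ba\le\bzero$. Now take the profile $\xi_l=q^l$, $0\le l<T$. It has $\sigma_l\xi_l=1$ for $l\le T-2$, and $\sigma_{T-1}>0$. Keeping only the terms with $l+h<T$, we get
$$
F_h(\xi)\ge(T-h)q^h-rT\qquad(1\le h<T).
$$
The logarithm of $(T-h)q^h$ is concave in $h$, so by \eqref{T} all these numbers are positive. The claim follows.

Let $\Sigma$ be the set of finite sums of values of $\bF$. By the claim, the convex cone generated by these values lies in no closed half-space, so it is all of $\R^{T-1}$. It is then generated by finitely many of them. Rounding coefficients down to integers, we find $K$ such that every vector is within distance $K$ of $\Sigma$.

The ranges of the derivatives $D\bF(\xi)$, taken together, span $\R^{T-1}$. Otherwise $\ba\cdot\bF$ would be constant, hence zero, for some $\ba\ne\bzero$. So for some $\nu$ the map $(\xi^1,\dots,\xi^\nu)\mapsto\sum_i\bF(\xi^i)$ is a submersion at some point, and $\Sigma$ contains an open ball. Adding copies of this ball, we see that $\Sigma$ contains a ball of radius greater than $K$, with center $\bu$, say. Given $\bv$, choose $\bv'\in\Sigma$ within distance $K$ of $\bv-\bu$. Then $\bv-\bv'\in\Sigma$, and so $\bv\in\Sigma$.
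\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Choose a profile $\xi^1$ with $\kappa:=-\sum_l\sigma_l(\xi^1)>0$. By Lemma \ref{profiles}, there are further profiles $\xi^2,\dots,\xi^n$ with $\sum_{i=1}^n\bF(\xi^i)=\bzero$. Index the coordinates of $\R^{nT}$ by pairs $(i,l)$, and define two $T$-periodic sequences of vectors by
$$
Y_j^{(i,l)}=\xi^i_{l+j},\qquad Z_j^{(i,l)}=\sigma_{l+j}(\xi^i).
$$
By construction, for all $j$ and $j'$,
\begin{equation}\label{orbit}
\bY_{j+1}=\rho\,\bY_je^{-\bY_j\bZ_j},\qquad \bY_j\cdot\bZ_{j'}=\sum_i\left(F_{j-j'}(\xi^i)+rT\right)=nrT.
\end{equation}
So all the $\bZ_j$ belong to the affine space
$$
\mathcal X=\{\bx\in\R^{nT}:\ \bY_j\cdot\bx=nrT\hbox{ for all }j\}.
$$
Identify $\mathcal X$ with $\R^N$ through affine coordinates, and consider the linear program
$$
\hbox{Minimize in }\bx\in\mathcal X:\quad f(\bx)=\kappa+\sum_lx^{(1,l)}\quad\hbox{subject to}\quad -f(\bx)\le0,\quad-\bx\le\bzero.
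$$
Its feasible set is bounded, since $\bY_0>\bzero$. The sum of the components of $\bY_j$ does not depend on $j$. Hence $\mathcal X$ contains a positive multiple of $(1,\dots,1)$, and this point satisfies all the constraints strictly. Moreover $p\ge\kappa>0$, whereas $f(\bZ_j)=0$ for all $j$.

Start from $\by_0=(1,\bY_0)$, and suppose by induction that $\by_j=(\rho^j,\bY_j)$. Then
$$
L_j(\bx)=\rho^jf(\bx)+e^{-\rho^jf(\bx)}+\sum e^{-\bY_j\bx}.
$$
At $\bx=\bZ_j$ the gradients of the first two terms cancel, because $f(\bZ_j)=0$. By \eqref{orbit}, the gradient of the last sum is $-\bY_{j+1}/\rho$, which is normal to $\mathcal X$. So $\bZ_j$ is the unique minimizer of $L_j$ on $\mathcal X$, and the update gives $\by_{j+1}=(\rho^{j+1},\bY_{j+1})$. Thus $\bx_j=\bZ_j$ for all $j$. Every average of these points has cost $0<p$, and is therefore infeasible.
\end{proof}

\end{document}
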